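# A short proof of the k-means# approximation guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Ailon, Jaiswal and Monteleoni, that k-means# is an $(O(\log k),O(1))$-approximation algorithm for k-means. The algorithm and the success probability $1/4$ are unchanged, and the ratio drops from 64 to 48. Earlier proofs sort the optimal clusters into cheap and expensive ones, and then study a sample conditioned on falling in an expensive cluster. We replace both steps by one deterministic inequality, which holds for every set of centers and follows from one use of the triangle inequality. We also derive the one-pass streaming guarantees that rest on the theorem.

## 1 Introduction

A data set that is too large to store can be clustered in one pass by summarizing it block by block and then clustering the summaries. A summary may use somewhat more than $k$ centers, but it should be quick to compute and should cost only a constant times the optimum. Ailon, Jaiswal and Monteleoni [AJM09] designed k-means# for this task. Their main theorem (Theorem 2.9 there) says that its $3k\log k$ centers cost at most 64 times the optimum with probability at least $1/4$.

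In this work we prove that theorem from first principles. We fix a *core* in each optimal cluster, consisting of the points near its mean, and show that every set of centers satisfies

$$\text{total cost}\ \le\ 16\cdot\text{optimum}+2\cdot(\text{cost of the cores that contain no center}).$$

The algorithm samples points in proportion to their cost. So, until the total cost is small, each sample has a constant chance of entering a new core, and there are only $k$ cores to enter.

Section 2 contains the whole proof and uses no outside result on clustering. Section 3 derives the streaming consequences. As in [AJM09], the final reduction to $k$ centers there uses the published guarantee for k-means++.

### 1.1 Related work

We know of two short routes to a theorem of this kind. Both call an optimal cluster good or bad according to its current cost. Both show that, unless the solution is already cheap, a sample is likely to fall in a bad cluster. They differ in how they show that such a sample is likely to make the cluster good.

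The proof in [AJM09] imports two expectation bounds of Arthur and Vassilvitskii [AV07, Lemmas 3.1 and 3.2], one for uniform sampling within a cluster and one for $D^2$ sampling. It turns each into a probability bound, and then uses three further lemmas for the first round and the two cases above. Rozhoň's short analysis of k-means|| [Roz20] starts from the same two expectation bounds.

The second route, which is the closest to ours, is due to Aggarwal, Deshpande and Kannan [ADK09], who sample $O(k)$ centers one at a time. They show that all current centers are far from the mean of a bad cluster. From this they bound the conditional probability that a sample from that cluster lies in its core. Versions of this argument appear in [HT16, CWWZ26, PS26], and cores are also used in [ORSS06, LS19].

We take the cores and their two elementary properties, (2) below, from [ADK09]. The count of one success per round is from [AJM09]. Summing a squared triangle inequality over a cluster is a device from [AV07]. Our contribution is Lemma 2.2, which applies that device at *the core point nearest to the current centers*. The resulting bound needs no hypothesis on the cluster, so it can be summed over all clusters. This removes the good/bad classification, the case analysis on the cost of the bad clusters, the distance bound for a bad cluster, and all conditioning on the cluster of a sample.

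Longer analyses give much better constants when centers are sampled one at a time [Wei16, MRS20, KN26]. In particular, Kaplan and Naori [KN26] also split a cluster's cost into a useful part and a remainder charged to the optimum, using a split that changes as centers are added. We do not try to match these constants.

#### 1.1.1 Preliminaries

The input $\mathcal X$ is a multiset of $n$ points in $\mathbb R^d$. Sizes and sums count multiplicity, so positive integer weights are covered. For a set of centers $\mathcal C$, let $D(x)=\min_{c\in\mathcal C}\|x-c\|$. The *potential*, or cost, of $A\subseteq\mathcal X$ is $\phi_{\mathcal C}(A)=\sum_{x\in A}D(x)^2$. We write $\phi_{\mathcal C}=\phi_{\mathcal C}(\mathcal X)$ and set $\phi_\emptyset=\infty$. Let $\mathrm{OPT}=\mathrm{OPT}(\mathcal X)$ be the least potential attainable with $k$ centers in $\mathbb R^d$.

**Definition 1.1** ($(a,b)$-approximation)**.** A set $\mathcal C$ is an $(a,b)$-approximation if $|\mathcal C|\le ak$ and $\phi_{\mathcal C}\le b\cdot\mathrm{OPT}$.

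If $A$ has mean $\mu$, expanding the square gives, for every $z\in\mathbb R^d$,

$$\sum_{x\in A}\|x-z\|^2=\sum_{x\in A}\|x-\mu\|^2+|A|\,\|z-\mu\|^2. \tag{1}$$

## 2 k-means#: The advantages of the nearest core point

Here is the algorithm of [AJM09]. We allow any positive integer $m\ge3\ln k$, which covers their $3\log k$ whether the logarithm is natural or binary.

> 1. Let $\mathcal C$ consist of $m$ independent uniform samples from $\mathcal X$.
> 2. In each of $k-1$ further rounds, draw $m$ independent samples, each equal to $x$ with probability $D(x)^2/\phi_{\mathcal C}$, and then add them all to $\mathcal C$. (Stop if $\phi_{\mathcal C}=0$.)

**Algorithm 1:** k-means#

It returns at most $km$ centers in time $O(ndkm)$.

Let $A_1,A_2,\dots$ be the nonempty clusters of an optimal solution. There are at most $k$ of them. Let $\mu_j$ be the mean of $A_j$, and put $V_j=\sum_{x\in A_j}\|x-\mu_j\|^2$. By (1), $\sum_jV_j\le\mathrm{OPT}$.

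**Definition 2.1** (Core)**.** The core of $A_j$ is $B_j=\{z\in A_j:\|z-\mu_j\|^2\le3V_j/|A_j|\}$. We write $U_{\mathcal C}$ for the union of the cores that contain no point of $\mathcal C$.

Markov's inequality and (1) give, respectively,

$$|B_j|\ge\tfrac23|A_j|\qquad\text{and}\qquad\sum_{x\in A_j}\|x-z\|^2\le4V_j\quad\text{for all }z\in B_j. \tag{2}$$

(If $V_j=0$, then $B_j=A_j$.)

**Lemma 2.2.** *Every nonempty set of centers $\mathcal C$ satisfies $\phi_{\mathcal C}\le16\,\mathrm{OPT}+2\,\phi_{\mathcal C}(U_{\mathcal C})$.*

*Proof.* Fix $j$, and let $z$ minimize $D$ on $B_j$. For every $x$,

$$D(x)^2\le\big(\|x-z\|+D(z)\big)^2\le4\|x-z\|^2+\tfrac43D(z)^2,$$

since $4u^2+\frac43v^2-(u+v)^2=\frac13(3u-v)^2$. Summing over $x\in A_j$ and using (2),

$$\phi_{\mathcal C}(A_j)\le16V_j+2|B_j|\,D(z)^2.$$

By the choice of $z$, the last term is at most $2\phi_{\mathcal C}(B_j)$, and it is zero if $B_j$ contains a center. Now sum over $j$. □

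**Theorem 2.3.** *With probability at least $(1-(2/3)^m)^k\ge1/4$, k-means# returns centers with $\phi_{\mathcal C}\le48\,\mathrm{OPT}$. In particular, for $m=\Theta(\log k)$ it is an $(O(\log k),O(1))$-approximation algorithm.*

*Proof.* Suppose a round starts with centers $\mathcal C$ such that $\phi_{\mathcal C}>48\,\mathrm{OPT}$. Then each of its samples lies in $U_{\mathcal C}$ with probability at least $1/3$. In the first round this holds because the cores contain at least two thirds of the points. In later rounds it holds because Lemma 2.2 gives

$$\frac{\phi_{\mathcal C}(U_{\mathcal C})}{\phi_{\mathcal C}}\ge\frac12\Big(1-\frac{16}{48}\Big)=\frac13.$$

Whatever happened earlier, such a round therefore misses $U_{\mathcal C}$ with probability at most $(2/3)^m$. Hence, with probability at least $(1-(2/3)^m)^k$, every round that starts above $48\,\mathrm{OPT}$ puts a center in a core that had none.

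Assume this happens. If some round starts at or below $48\,\mathrm{OPT}$, we are done, because the potential never increases. Otherwise each of the $k$ rounds enters a new core. Then $U_{\mathcal C}$ is empty at the end, and Lemma 2.2 gives $\phi_{\mathcal C}\le16\,\mathrm{OPT}$.

Finally, for $k\ge2$ we have $(2/3)^m\le e^{-m/3}\le1/k$ and $(1-1/k)^k\ge1/4$. For $k=1$ we have $1-(2/3)^m\ge1/3$. □

This proves Theorem 2.9 of [AJM09], with 48 in place of 64.

## 3 From the batch guarantee to a single pass

In this section we recover the streaming guarantees of [AJM09]. The algorithm is theirs, and it follows the divide-and-conquer scheme of Guha *et al.* [GMMM+03]. We assume that $k\ge2$ and that $n$ is known, and we measure memory in stored weighted points.

### 3.1 Composing approximations for k-means

We state the scheme for any number $r\ge2$ of levels.

> 1. Set $\mathcal X_0=\mathcal X$.
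> 2. For $i=1,\dots,r$:
>    - Split $\mathcal X_{i-1}$ into groups, using a single group if $i=r$.
>    - Call a batch clustering algorithm on each group.
>    - Form $\mathcal X_i$ by moving each point to the nearest center returned for its group.
> 3. Output the centers $\mathcal C$ found at level $r$.

**Algorithm 2:** Divide-and-conquer clustering [GMMM+03]

Points of a group that move to the same center are stored as one point with an integer weight.

**Theorem 3.1.** *Suppose that each call at level $i$ has potential at most $b_i$ times the k-means optimum of its group. Then*

$$\phi_{\mathcal C}\le\Big(\prod_{i=1}^r\big(1+\sqrt{b_i}\big)-1\Big)^2\,\mathrm{OPT}.$$

*If the last call meets its bound only in expectation, then the conclusion holds in expectation over that call.*

The proof is in the Appendix. For two levels with ratios $b$ and $b'$, the factor is

$$\big(\sqrt b+\sqrt{b'}(1+\sqrt b)\big)^2\le2b+2b'(1+\sqrt b)^2\le2b+4b'(b+1),$$

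which gives Theorem 3.1 of [AJM09].

### 3.2 Using k-means# and k-means++ as the subroutines

Below level $r$, each call runs k-means# independently $\lceil3\log_2n\rceil$ times with $m=\lceil3\ln k\rceil$, and keeps the cheapest result. By Theorem 2.3, whatever its input, a call fails to achieve ratio 48 with probability at most $(3/4)^{3\log_2n}\le1/n$.

At level $r$ we run k-means++, which is Algorithm 1 with one sample per round. We use the following published result.

**Fact** ([AV07], main theorem)**.** *On every input, k-means++ returns at most $k$ centers whose expected potential is at most $8(\ln k+2)$ times the optimum.*

**Analysis.** Let $E$ be the event that no call below level $r$ fails. Put $b_r=8(\ln k+2)\ge16$. Then $1+\sqrt{b_r}\le\frac54\sqrt{b_r}$ and $1+\sqrt{48}<8$, so Theorem 3.1 gives

$$\mathbf{Exp}[\phi_{\mathcal C}\mid E]\le13\cdot64^{r-1}(\ln k+2)\,\mathrm{OPT}. \tag{3}$$

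### 3.3 Trading memory for approximation

It remains to choose the groups. Let $s=k\lceil3\ln k\rceil\ge6$, which bounds the size of a call's output. If $n\le s$, we store the input and run k-means++. So assume $n>s$, and put $f=\lceil(n/s)^{1/r}\rceil\ge2$.

A group at level 1 consists of $sf$ consecutive input points. A group at a higher level consists of the outputs of $f$ consecutive calls at the level below. Each group is processed as soon as it is complete. When the stream ends, the incomplete groups are processed in order of level. Level $i$ then has $\lceil n/(sf^i)\rceil$ groups, so level $r$ has one.

One buffer of $sf\le2n^{1/r}s^{1-1/r}$ weighted points per level suffices. A call selects its centers from its input, so each level handles at most $n$ weighted points and takes time $O(nds\log n)$.

For $r\le\log_2n$, the number of calls below level $r$ is at most

$$\frac{2n}{sf}+(r-1)\le\frac n6+\frac n3.$$

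A union bound therefore gives $\mathbf{Pr}[E]\ge1/2$. Together with (3), this proves the following.

**Theorem 3.2.** *For $2\le r\le\log_2n$, the algorithm above makes one pass, stores $O(rn^{1/r}(k\log k)^{1-1/r})$ points, runs in time $O(rdnk\log k\log n)$, and outputs at most $k$ centers. Conditioned on an event of probability at least $1/2$, its expected potential is $O(64^{r-1}\log k)\cdot\mathrm{OPT}$.*

For $r=2$ this is the $O(\log k)$ guarantee of [AJM09, Section 3.2], with the same conditioning as there and with memory $O(\sqrt{nk\log k})$.

For memory $M=n^\alpha$ with fixed $0<\alpha<1$, take $r=\lfloor1/\alpha\rfloor+1$. Since $1/r<\alpha$, the buffers fit once $n$ is large enough in terms of $k$ and $\alpha$. The ratio is $O(64^{\lfloor1/\alpha\rfloor}\log k)$ and the time is $O(dnk\log k\log n)$. This gives the memory, approximation and time bounds of [AJM09, Theorem 3.2].

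## A Appendix

### A.1 Proof of Theorem 3.1

This is the point-moving argument of [GMMM+03], applied to the square root of the potential. A two-level version for general norms appears in [PS26].

*Proof.* Keep the points in their input order, and view each $\mathcal X_i$ as a vector in $(\mathbb R^d)^n$ with the Euclidean norm. Then $\sqrt{\mathrm{OPT}(\mathcal X_i)}$ is the distance from $\mathcal X_i$ to the set of $n$-tuples with at most $k$ distinct points. By the triangle inequality,

$$\sqrt{\mathrm{OPT}(\mathcal X_i)}\le e_i,\qquad\text{where }e_i=\sqrt{\mathrm{OPT}(\mathcal X_0)}+\|\mathcal X_i-\mathcal X_0\|.$$

The optimal centers for $\mathcal X_{i-1}$ can be used in each of its groups, so the optima of the groups sum to at most $\mathrm{OPT}(\mathcal X_{i-1})$. Hence $\|\mathcal X_i-\mathcal X_{i-1}\|^2\le b_i\,e_{i-1}^2$, and

$$e_i\le e_{i-1}+\|\mathcal X_i-\mathcal X_{i-1}\|\le\big(1+\sqrt{b_i}\big)e_{i-1}.$$

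Every point of $\mathcal X_r$ lies in $\mathcal C$, so $\sqrt{\phi_{\mathcal C}}\le\|\mathcal X_r-\mathcal X_0\|=e_r-e_0$. Since $e_0=\sqrt{\mathrm{OPT}}$, the first claim follows.

For the second claim, fix the first $r-1$ levels and put $Z=\|\mathcal X_r-\mathcal X_{r-1}\|$. Then $\sqrt{\phi_{\mathcal C}}\le(e_{r-1}-e_0)+Z$ and $\mathbf{Exp}[Z^2]\le b_r\,e_{r-1}^2$. The triangle inequality in $L^2$ gives

$$\sqrt{\mathbf{Exp}[\phi_{\mathcal C}]}\le\big(1+\sqrt{b_r}\big)e_{r-1}-e_0,$$

and $e_{r-1}$ is bounded as before. □
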